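# Complexity of 0-Player Motion Planning with Spawners: A Dichotomy for Output-Disjoint 2-State Gadgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when 0-player motion planning with spawners is undecidable, for every finite set of output-disjoint deterministic 2-state gadgets with designated entrances and exits. Ani et al. proved RE-completeness for a combination of three special-purpose gadgets, two of which have ten locations and more than two states. We show that the problem is RE-complete if some gadget can change state in both directions and has a transition that closes a traversal from another entrance. In all other cases it is in EXPTIME, and it is in P for a single such gadget or a set of tunnel gadgets. In particular, the door alone is RE-complete, as is the reversible tripwire–lock, whereas self-closing doors are in P. Our reductions use many spawners in general, but one spawner suffices for every hard input/output gadget.

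## 1 Introduction

An endless supply of robots gives a finite machine unlimited memory, provided that the machine can inspect the robots it holds. This paper asks how simple the parts of such a machine can be.

We work in the **motion-planning-through-gadgets framework** [DGLR18, DHL20], where robots travel through finite-state gadgets whose states control the available routes. With no player and one robot, reachability is in PSPACE, and is PSPACE-complete for many small gadgets [ADHL22, DHHL22]. Ani, Coulombe, Demaine, Diomidova, Gomez, Hendrickson, and Lynch [ACD+23] added **spawners**, which create a robot in every round. Their Theorem 3.2 shows that reachability then becomes RE-complete for a combination of a 4-state increment gadget, a 3-state register gadget, and the 2-state UPDSDS gadget. We know of no later improvement.

They asked whether fewer gadgets suffice, whether the gadgets must be able to separate one robot from a waiting crowd, and what happens for self-closing doors and reversible deterministic gadgets.

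**A dichotomy.** In Section 3, we state a classification of all finite sets of deterministic 2-state gadgets that are *output-disjoint*, meaning that different entrances never share an exit. This class contains all deterministic 2-state tunnel gadgets and the input/output gadgets classified in [ADHL22]. The problem is undecidable exactly when a single gadget has two properties: it can change state in both directions, and using one entrance can close a traversal from another. Thus one gadget with two states and two entrances is enough.

**Familiar gadgets.** The door and the tripwire–lock are each RE-complete. In these gadgets, a robot never blocks or redirects the next robot at the same entrance, so undecidability does not need that ability to separate robots. Self-closing doors, including the symmetric one used for 1-player hardness in [ACD+23], are in P. Reversible deterministic gadgets occur on both sides: the 2-toggle is in P and the 3-toggle is RE-complete.

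**One spawner.** For gadgets that can block a robot, our reductions use a number of spawners that grows with the instance. For input/output gadgets, which never block, we need only one. In particular, the theorem of [ACD+23] remains true with one spawner after deleting both the increment gadget and the register gadget.

**Techniques.** Section 4 proves the upper bounds by finding a period of time after which nothing new can happen. Section 5 simulates counter machines. Our case analysis extends that of [ADHL22, Lemma 1.1]. Storing a number as a crowd of robots, and locating the current instruction by scanning marked gadgets, both come from [ACD+23].

The main difficulty is that some hard gadgets only count robots modulo 2. For these we interleave two crowds by age, so that one crowd cuts the other in half. A counter is then the exponent of 2 in the size of a crowd, an encoding that goes back to Minsky [Min67].

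## 2 Gadget Model

A **gadget** has finitely many states and locations, and a set of transitions. Each transition takes a robot from one location to another and takes the gadget from one state to a possibly different state [DGLR18]. It is **deterministic** if at most one transition starts from each state and location. All gadgets in this paper are deterministic and have two states, 0 and 1. We write $\bar s=1-s$.

**Definition 2.1.** A gadget is **directed** if its locations are divided into entrances and exits, and every transition goes from an entrance to an exit. It is **output-disjoint** if each exit is reached from at most one entrance. It is **input/output** if every entrance has a transition in every state.

A **traversal** is a pair consisting of an entrance and an exit that some transition connects. It is **open** in state $s$ if such a transition starts in $s$. The next definition adapts terminology from [ADHL22, DHL20].

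**Definition 2.2.** A directed gadget is **unbounded** if it has transitions from state 0 to 1 and from state 1 to 0, and **bounded** otherwise. A **distant closing** is a transition from an entrance $c$ that changes $s$ to $\bar s$, together with a traversal from an entrance $b\ne c$ that is open in $s$ but not in $\bar s$. An output-disjoint directed gadget is **hard** if it is unbounded and has a distant closing.

Ignoring entrances that are never usable, each entrance of an output-disjoint gadget has one of four forms.

- A **line** leads to the same exit in both states. It is *trivial*, *set-0*, *set-1*, or *toggle*, according to its effect on the state.
- A **switch** leads to one exit in state 0 and another in state 1, called *exit 0* and *exit 1*. It is *plain*, *set-0*, *set-1*, or *toggle*.
- A **lock** is usable in only one state, and preserves that state.
- A **self-closing tunnel** is usable in only one state, and changes that state.

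We consider the following named gadgets.

- The **door** has a set-0 line, a set-1 line, and a lock.
- The **self-closing door** has a set-1 line and a self-closing tunnel open in state 1. The **symmetric self-closing door** has two self-closing tunnels open in opposite states [ABD+20].
- The **UPDSDS** gadget has a set-1 line and two set-0 switches [ACD+23].

A **tunnel gadget** has its locations paired into tunnels, with every transition staying inside a tunnel. The reversible 2-state tunnel gadgets of [DGLR18] combine three kinds of tunnel: tripwires, locks, and toggles. Used in one direction, a tripwire is a toggle line. A toggle is a self-closing tunnel whose open state depends on the chosen direction. The **$k$-toggle** consists of $k$ toggles.

## 3 0-Player Motion Planning with Spawners

In this section, we recall the model of [ACD+23] and state our classification.

### 3.1 Model

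A **system** consists of copies of directed gadgets with initial states, an ordered list of spawners, and a target. Each spawner or exit has at most one outgoing edge, which leads to an entrance or to the target. Several edges may lead to the same place. A robot that takes an exit with no edge is stuck forever, and we call it **discarded**.

There are initially no robots. In each round, all robots take a turn, from oldest to youngest. Then each spawner, in order, creates a robot. On its turn, a robot at an entrance makes the available transition and follows the outgoing edge. If no transition is available, it is **blocked** and stays where it is. **Robot reachability** asks whether any robot ever reaches the target.

In [ACD+23], the edges designate each location of each copy as an entrance or an exit. We accordingly regard a general gadget as the set of its **orientations**, obtained by making this designation and keeping the transitions from entrances to exits.

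**Lemma 3.1** ([ACD+23]). *Robot reachability is in RE.*

*Proof.* Each round involves finitely many robots, so we can simulate rounds until the target is reached. ∎

### 3.2 Classification

**Theorem 3.2.** *Let $\mathcal G$ be a finite set of output-disjoint deterministic 2-state directed gadgets.*

1. *If $\mathcal G$ contains a hard gadget, then robot reachability with $\mathcal G$ is RE-complete. If it contains a hard input/output gadget, this holds even with only one spawner.*
2. *Otherwise, robot reachability with $\mathcal G$ is in EXPTIME. It is in P if no gadget in $\mathcal G$ has a toggle switch, or if $|\mathcal G|=1$.*

We prove part 2 in Section 4 and part 1 in Section 5.

**Corollary 3.3.** *For a finite set of deterministic 2-state tunnel gadgets, robot reachability is RE-complete if one of them has a hard orientation, and is in P otherwise. In particular:*

- *it is RE-complete for each of the door, tripwire–lock, tripwire–toggle, and 3-toggle;*
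- *it is in P for the self-closing door, symmetric self-closing door, 2-toggle, and toggle–lock, even when these are used together.*

*For the UPDSDS gadget alone, it is RE-complete with one spawner.*

*Proof.* Orientations of tunnel gadgets are output-disjoint and have no switches, so the first statement follows from Theorem 3.2.

The door, tripwire–lock, tripwire–toggle, and UPDSDS gadget are unbounded, and each has a line that causes a distant closing. Orient the 3-toggle with two tunnels open in state 1 and one in state 0. It is then unbounded, and the first two tunnels close each other.

Neither self-closing door has a distant closing. An orientation of the 2-toggle is bounded or is a symmetric self-closing door. Every orientation of the toggle–lock is bounded. ∎

## 4 Decidable Gadgets

In this section, we assume that no gadget in $\mathcal G$ is hard, and bound the time needed to reach the target. The situation resembles that of abelian networks [BL16], but our gadgets need not be abelian. For example, opening a self-closing door that is already open has no effect, so the order of events matters.

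**Lemma 4.1.** *In an unbounded gadget with no distant closing, every usable entrance is a line, a self-closing tunnel, or a toggle switch. A self-closing tunnel is the only entrance that changes the state away from its open state. If there is a toggle switch, all other usable entrances are trivial lines.*

*Proof.* Suppose a traversal from $b$ is open only in state $s$. Some entrance changes $s$ to $\bar s$, and any such entrance other than $b$ would give a distant closing. So $b$ makes this change, and no other entrance does. This rules out locks. For a switch, the argument applies to both states, so it is a toggle switch and no other entrance changes the state. ∎

A **window** is a nonempty interval of rounds that does not contain round 1. It is **quiet** if:

1. no bounded gadget changes state during it;
2. every traversal made in its last round was also made in an earlier round of the window; and
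3. every toggle switch is traversed an even number of times during it.

Here traversals of different copies count as different.

**Lemma 4.2.** *Every traversal made after a quiet window was also made during it.*

*Proof.* Let $X$ be the set of traversals made during the window. Call a later step *bad* if it makes a traversal outside $X$ or changes the state of a bounded gadget. Suppose the first bad step is made by robot $\rho$ from entrance $b$.

We claim that some robot took a turn at $b$ during the window. This is clear if $\rho$ was already at $b$ when the last round of the window began. If $\rho$ came directly from a spawner, then so did a robot that took its turn at $b$ in that round. Otherwise, $\rho$ arrived by a traversal in $X$. By condition 2, some robot made that traversal before the last round, and it took a turn at $b$ one round later. This proves the claim.

We now consider the possibilities for $b$.

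- Suppose $b$ belongs to a bounded gadget. Its state has not changed since the window began, so the earlier robot made the same transition as $\rho$. By condition 1, the step is not bad.
- Suppose $b$ is a line of an unbounded gadget. Then the earlier robot made the same traversal as $\rho$.
- Suppose $b$ is a toggle switch. It was used during the window, so both of its traversals lie in $X$ by condition 3 and Lemma 4.1.
- Suppose $b$ is a self-closing tunnel of an unbounded gadget. Nobody has passed $b$ since the window began, so the earlier robot was still blocked there in the last round. Only $b$ can close $b$, so the tunnel was closed from the start of the window until that turn. The transition that subsequently opened it precedes the bad step, so its traversal lies in $X$. By condition 2, that traversal was also made in the window before the last round. The gadget was then in the same closed state, so it would have been opened at that time.

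Each case is a contradiction. ∎

*Proof of Theorem 3.2, part 2.* By Lemma 4.2, it suffices to simulate the system until the end of a quiet window. Simulating $T$ rounds takes time polynomial in $T$ and the size of the system. Let $N$ be the total number of gadgets and traversals. Bounded gadgets change state at most $N$ times altogether.

Suppose there are no toggle switches. Within $O(N^2)$ rounds there is a window of length $N+1$ satisfying condition 1. The set of traversals used in it cannot grow in every round, so some prefix is quiet.

In general, within $2^{O(N)}$ rounds there is a window of length $(N+2)2^N$ satisfying condition 1. It contains rounds $r_0<\dots<r_{N+1}$ that end with the same gadget states. Let $X_j$ be the set of traversals made in $(r_0,r_j]$. These sets form a chain, so $X_j=X_{j-1}$ for some $j\ge1$. The window $(r_0,r_j]$ satisfies condition 2, and it satisfies condition 3 by Lemma 4.1.

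Finally, suppose $\mathcal G$ is a single gadget with a toggle switch. Its other usable entrances are trivial lines. An entrance that receives infinitely many robots therefore sends infinitely many to each of its exits. So the problem is reachability from the spawners in the directed graph of edges and traversals. ∎

## 5 RE-hardness

In this section, we reduce from the halting problem for counter machines. Such a machine is a finite program whose counters start at zero, and which can increment a counter, test it for zero, and decrement it when it is positive. Its halting problem is RE-complete [Min67].

### 5.1 Four Families of Gadgets

We use two operations that preserve timing exactly. **Joining** the exits of a switch turns it into a line. **Looping** an exit back to its own entrance, when its transition preserves the state, is equivalent to blocking the robot in that state.

**Lemma 5.1.** *By joining, looping, ignoring entrances, and renaming states, every hard gadget yields one of the following:*

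- *(A) a hard gadget with a self-closing tunnel and no switches;*
- *(B) a set-0 switch and another entrance that changes state 0 to 1;*
- *(C) the door or the tripwire–lock;*
- *(D) a toggle switch together with a toggle line or a set-1 line.*

*An input/output gadget yields (B), (C), or (D).*

*Proof.* If there is a set switch, unboundedness gives (B). Otherwise, loop every plain switch into a lock.

If there is now a lock or a self-closing tunnel, join every toggle switch. The result is unbounded and has no switches. It still has a distant closing. Indeed, a lock in an unbounded gadget is always closed by another entrance, and a toggle line closes any self-closing tunnel. If neither observation applies, we have changed nothing.

If the result has a self-closing tunnel, we have (A), and that tunnel was present originally. If not, only lines change the state. There is then a toggle line or a set line for each state, giving (C).

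In the remaining case there are only lines and toggle switches. A distant closing involves a toggle switch and another state-changing entrance. Joining the latter if necessary gives (D). ∎

### 5.2 Programs

We first describe the control mechanism shared by families (A), (B), and (C).

**Scripts and dispensers.** A **script** is a list $(e_1,d_1),\dots,(e_k,d_k)$ of entrances and integers. To run it is to supply $k$ robots, listed from oldest to youngest, so that robot $j$ takes its first turn at $e_j$ in round $d_j$. These rounds are counted from a common origin, which we may shift.

A **dispenser** is a subsystem that runs a fixed script at a fixed time after each **call**, and then returns to rest. A call will itself be a script of one or two robots. Thus a script can include calls to other dispensers.

**Flags and bits.** A **flag** stores 0 or 1 and supports three scripts. *Raise* changes 0 to 1, and *lower* changes 1 to 0. *Query* preserves the value and calls a designated dispenser, the **listener**, exactly when the value is 1. Each takes bounded time.

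A **bit** is a pair of flags with opposite values. Querying both calls exactly one of their two listeners. A **reporter** is a dispenser whose script raises a bit.

**Programs.** A **program** is a finite flowchart whose nodes raise, lower, or test a bit, perform an action, or halt. An action is a script addressed to a storage device. It must finish in time bounded independently of the stored data, and may cause the device to call a reporter. We only raise bits that are 0 and only lower bits that are 1.

**Lemma 5.2.** *Suppose a gadget builds dispensers for all scripts, flags, and one initial call. Then from any program and its storage devices we can construct a system that executes the program, and in which a robot reaches the target exactly when the program halts.*

*Proof.* We first arrange that each bit is tested at only one node. Suppose a bit is tested at nodes $1,\dots,m$. Introduce new bits $\rho_{i,0},\rho_{i,1}$ for $1\le i\le m$, initially 0. Node $i$ now raises these two bits and jumps to a single shared test. On outcome $s$, we test $\rho_{1,s},\rho_{2,s},\dots$ until we find the raised bit $\rho_{i,s}$. We then lower $\rho_{i,0}$ and $\rho_{i,1}$, and continue to the appropriate successor of the original node $i$. Each new bit is tested at one node.

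Insert empty actions to remove self-loops. Let $W$ exceed the duration of every bit operation and action, including any resulting reporter run.

Give each node a dispenser whose script waits $W$ rounds and then performs the node's operation. A node with one successor then calls that successor. For a test node, the successors are the listeners of the two flags. The halt node sends a robot to the target.

Call the initial node once. Each operation finishes before the next begins, so by induction the system follows the program. ∎

### 5.3 Self-Closing Tunnels and Set Switches

In families (A) and (B), we have a self-closing tunnel $p$, which we take to be open in state 1, and a tunnel $o$ that changes state 0 to 1. In (B), we obtain $p$ by looping exit 0 of the switch, and join the exits of $o$ if necessary. We send robots to $o$ only in state 0. We write $p(g)$ and $o(g)$ for the tunnels of a copy $g$.

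**Residents.** Connect a spawner to $p$ in a private copy with initial state 1. Only its first robot ever passes, and we call that robot a **resident**. We put these spawners first in the spawning order, so residents are older than all other robots.

**Taps.** A **tap** is a copy in state 0 with its own spawner leading to $p$. A robot *pulls* the tap by passing $o$. By the end of the next round, exactly one waiting robot has passed $p$ and restored state 0.

If the puller is a resident, the oldest waiting robot passes in the same round. A tap pulled only by a resident therefore releases, on its $i$th pull, the robot born in round $i$. That robot is available, because pulls occur in distinct rounds starting no earlier than round 3.

A tap whose output is discarded serves as a one-round delay for its puller. We use such a delay at most once in any two consecutive rounds.

**Dispensers.** For a script with $k$ robots, take a copy $H$ in state 0 with a resident waiting at $p(H)$. The resident's path leads through $p(H)$, pulls $k$ taps in order, and returns to $p(H)$. A call is one nonresident robot, which passes $o(H)$ and is discarded.

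After a call in round $\tau$, tap $j$ releases a robot in round $\tau+1+j$. Private delays bring that robot to $e_j$ at the required time. On the $i$th call all $k$ robots were born in round $i$, so ordering the taps' spawners as in the script gives the required ages. For the initial call, start $H$ in state 1.

**Lemma 5.3.** *Families (A) and (B) build flags.*

*Proof.* Take a copy $f$, and discard robots leaving $o(f)$. Consider the script
$$(o(f),3),\quad (p(f),-1). \tag{1}$$
Call its second robot $y$. If $f$ is in state 1, then $y$ passes in round $-1$, and the first robot restores state 1. If $f$ is in state 0, the first robot opens it in round 3, and $y$ passes in that round and restores state 0.

Thus the state is preserved, and $y$ takes its next turn in round 0 (*early*) or round 4 (*late*). We use another copy $R$ to distinguish these cases.

*Family (A).* Choose a distant closing. It gives an entrance $b$ open only in state $s$, and an entrance $c\neq b$ that changes $s$ to $\bar s$. Choose an entrance $a$ that changes $\bar s$ to $s$. Then $a\ne b$, although possibly $a=c$.

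The copy $R$ rests in state $\bar s$, with a resident waiting at $b(R)$. Connect the exit of $p(f)$ to $a(R)$, and discard robots leaving $a(R)$ or $c(R)$. After passing $b(R)$, the resident pulls two taps, passes one delay, and returns. The first tap's robot goes to $a(R)$ if $b$ changes the state, and is discarded otherwise. The second tap's robot calls the listener.

The query is (1) followed by $(c(R),4)$. Call this last robot $v$.

- If $y$ is late, then $y$ and $v$ change the state and change it back in round 4. Both move after the resident, which remains blocked.
- If $y$ is early, the resident passes $b(R)$ in round 1 and pulls the taps in rounds 2 and 3. By the end of round 3, $R$ is in state $s$, whether or not $b$ changed it. Robot $v$ restores $\bar s$ in round 4, and the resident is blocked again in round 5.

So the listener is called exactly when $f$ is in state 1, and we take this state as the value. To raise the flag, send a robot to $o(f)$. To lower it, run $(p(f),3),(c(R),4)$, which closes $f$ and reproduces the late case.

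*Family (B).* Now $R$ rests in state 0, and its switch is not looped. Connect the exit of $p(f)$ to $o(R)$. Discard robots leaving $o(R)$ or exit 1 of the switch. The query is (1) followed by a robot $v$ that enters the switch of $R$ in round 2.

If $y$ is early, $v$ takes exit 1 and resets $R$. If $y$ is late, $v$ takes exit 0, which we use to call an auxiliary dispenser. After round 4, that dispenser sends a robot through the switch to reset $R$, and then calls the listener.

So the listener is called exactly when $f$ is in state 0, and we take the value to be the complement of the state. To lower the flag, send a robot to $o(f)$. To raise it, run the query without its first robot, which closes $f$ and reproduces the early case. ∎

**Theorem 5.4.** *Robot reachability is RE-hard for families (A) and (B).*

*Proof.* Represent each counter by the number of robots waiting at $p(Q)$, where $Q$ is a copy in state 0. The exit of $p(Q)$ calls a reporter for a bit $\beta$. To increment, send a robot to $p(Q)$.

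To attempt a decrement, send a robot through $o(Q)$, discard it, and test $\beta$.

- If the counter was positive, exactly one robot has left, $Q$ is closed again, and $\beta=1$. We lower $\beta$ and continue.
- If it was zero, $Q$ is open and $\beta=0$. We send a robot to $p(Q)$, where it passes immediately and closes $Q$. We then lower the bit it raised and continue.

This also gives a zero test, by following a successful decrement with an increment. Lemma 5.2 completes the reduction. ∎

### 5.4 Doors and Tripwire–Locks

In family (C), write $\ell$ for the lock, and call a copy open or closed according to its lock. For the door, let $o$ and $c$ be the opening and closing lines. For the tripwire–lock, both $o$ and $c$ denote the tripwire $t$. The line $o$ of a private copy is a one-round delay.

Opening a lock releases its whole waiting crowd, unless another robot closes it partway through the round. We therefore need a different tap.

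**Taps.** Take open copies $h,h'$, a closed copy $g$, and three consecutive spawners with the following paths.

| Spawner | Path |
|---|---|
| first | $\ell(h)$, delay, $o(g)$, discard |
| second | delay, delay, delay, $\ell(g)$, output |
| third | delay, $\ell(h')$, $c(g)$, discard |

Let $u_r,z_r,v_r$ be the robots from these spawners that take their first turns in round $r$. They are consecutive in age.

Normally, $u_r$ and $v_r$ open and close $g$ in round $r+2$. The only robot that moves between them is $z_r$, which is still in its third delay. So nobody passes $\ell(g)$, and $z_r$ later waits there forever.

Now suppose $u_r$ is blocked in round $r$ and $v_r$ in round $r+1$, each for one round only. They reach $g$ in round $r+3$, and release exactly $z_r$.

**Dispensers.** Take $k$ taps, with copies $h_j,h'_j$. A **closer** robot passes
$$c(h_1),c(h'_1),\dots,c(h_k),c(h'_k)$$
and is discarded. An **opener** robot does the same with $o$ in place of $c$. For the tripwire–lock these paths coincide.

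A call consists of a closer starting this path in round $\tau$ and an opener starting in round $\tau+1$. We require both to have taken their first turns before round $\tau$. This is automatic for robots supplied by taps, which have already made four traversals. Both are therefore older than every tap robot they can affect.

As seen by the tap robots, $h_j$ is closed only in round $\tau+2j-2$, and $h'_j$ only in the following round. Hence tap $j$ releases exactly its robot $z_{\tau+2j-2}$. The released robots have the required order of age, and private delays give the required arrival times. Moreover, the robots sent by a program node are younger than all robots sent by earlier nodes.

If the closer and a younger opener start in the *same* round, each lock is reopened before a tap robot sees it closed. Nothing is released, and we call this a **null call**.

For the initial call, we need two single robots. Each is obtained by sending a spawner through $\ell(e)$ and then $c(e)$, for a private open copy $e$. The first robot closes $e$ before the second has its turn. We delay the opener by one round.

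**Sensors.** Suppose the exit of $\ell(f)$ leads to the closer's path of a dispenser. To **sense $f$ in round $r$**, a script sends a robot $y$ to $\ell(f)$ in round $r$, and a younger opener to the dispenser in round $r+2$. If $y$ passes in round $r$, this is a call. If it passes in round $r+1$, it is a null call. We will always ensure that one of these cases occurs.

**Lemma 5.5.** *Family (C) builds flags.*

*Proof.* Use a copy $f$, with value 1 when it is open. Raise and lower it by sending robots through $o(f)$ and $c(f)$ and discarding them.

To query, sense $f$ in round 0. Also send a robot older than $y$ through $o(f)$ in round 1, and a robot through $c(f)$ in round 2. If $f$ was open, $y$ passes in round 0. Otherwise it passes in round 1. So the sensor's dispenser is called exactly when the value is 1.

A tripwire–lock has been toggled twice and retains its value, so this dispenser just calls the listener. A door ends up closed, so the dispenser first reopens it, after round 2, and then calls the listener. ∎

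**Tracks.** We store robots on cyclic tracks, and call a set of robots at the same place a **clump**. A track passes through the locks of closed copies $P_q,\dots,P_1$, called **gates**, then through a **course** of further tunnels, and back to $P_q$. Between actions, all its robots are parked at gates. A script inserts a robot by sending it to a gate's lock.

Script robots are younger than the stored robots. So a script can open a gate to stored robots during exactly the rounds $r,\dots,r'$, by sending robots through its $o$ in round $r-1$ and its $c$ in round $r'$, and discarding them. This gives three operations.

- **Advance.** Opening $P_j$ for one round, where $j>1$, merges its clump into the one at $P_{j-1}$.
- **Release.** Given $r_1<\dots<r_q$, open $P_j$ in rounds $r_i-j+1$ for all $i\ge j$. The clump from $P_i$ then passes $P_1$ in round $r_i$.
- **Park.** Suppose batches of robots return in known distinct rounds, and divide them into consecutive groups. If the last batch of group $i$ takes its first turn at $P_q$ in round $s_i$, open $P_j$ in round $s_i+q-j$ for every $j>i$. Group $i$ then stops at $P_i$. Unused group numbers may be skipped.

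A **lap** releases the clumps and parks them again. We pad each course with delays so that releasing ends before parking begins. In every lap below, the batches return at times that do not depend on their sizes. Thus a lap is a fixed script.

**Theorem 5.6.** *Robot reachability is RE-hard for the door.*

*Proof.* Each counter has two tracks $A$ and $B$, each with two gates. Gate $P_1$ holds a *dead* clump, which is irrelevant to the value, and $P_2$ holds a *live* clump. The value is $n$ when the live clumps are $\{a_1,\dots,a_n\}$ and $\{b_1,\dots,b_n\}$, with age order
$$a_1,b_1,a_2,b_2,\dots,a_n,b_n.$$

Take three more doors $g_A,g_B,f$. Each has a spawner whose robots pass its opening line and are discarded. These newborn robots move after everyone else who uses the door. So a robot is blocked at such a door exactly when an older robot has passed its closing line in the same round.

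Apart from padding, the course of $A$ is $\ell(g_A),c(g_B),c(f)$, and the course of $B$ is $\ell(g_B),c(g_A)$.

*Increment.* Insert one robot into each live clump, with the older one on $A$.

*Zero test.* Run a lap of $A$ alone, with the dead clump ten rounds ahead of the live one. Sense $f$, using a reporter as the sensor's dispenser, in the round when the live clump passes $c(f)$. The sensing robot passes immediately if $n=0$, and one round later otherwise. The program tests the reported bit and lowers it if necessary.

*Decrement.* Run a lap of both tracks. Let the live clump of $A$ reach $\ell(g_A)$ in round 0, and that of $B$ reach $\ell(g_B)$ in round $-1$. Let the dead clumps reach these locks in rounds $-20$ and $-10$, respectively.

The only interaction is in round 0, when the live clump of $B$ passes $c(g_A)$. Robot $a_1$ moves before $b_1$ and passes. All other $a_i$ are blocked until round 1. Park $a_1$ with the dead clump.

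Now repeat with the tracks exchanged. Robot $b_1$ is older than every remaining live robot of $A$, whereas each other $b_i$ is younger than $a_2$. So exactly $b_1$ is transferred to its dead clump. The value is now $n-1$.

Lemma 5.2 completes the reduction. ∎

For the tripwire–lock, an even clump passing a tripwire leaves no trace, so this zero test fails. Let $\nu(n)$ be the exponent of 2 in a positive integer $n$. We build a register whose number $n$ can only increase, and use $\nu(n)$ as the counter.

**Lemma 5.7.** *The tripwire–lock builds a register that holds an integer $n\ge1$ and supports increment and scanning. Successive steps of a scan report whether $\nu(n)\ge1$, whether $\nu(n)\ge2$, and so on, up to the first negative answer. A scan can be ended after any step, leaving $n$ unchanged.*

*Proof.* Use a track with four gates and two open copies $g,f$. Apart from padding, the course is
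$$\ell(g),\ \text{delay},\ t(g),\ t(f).$$
Between scans, $P_1$ and $P_2$ hold clumps $A$ and $B$ of $2n$ robots each, which alternate in age. The other gates are empty. To increment, insert four robots at $P_1,P_2,P_1,P_2$, in this order of age. The program begins with one such increment.

Suppose the last two clumps are $X$ and $Y$, with $X$ ahead. Suppose they alternate in age and have the same even size $m$, and that all other clumps have even size. A **splitting lap** lets $X$ reach $\ell(g)$ in round $-2$ and $Y$ in round 0. The other clumps reach it in distinct rounds among $-20$ and $-10$. Those clumps and $X$ pass the lock unobstructed, and each leaves both tripwires in their original states.

In round 0, clump $X$ passes $t(g)$ while $Y$ tries $\ell(g)$. A robot of $Y$ passes exactly when an even number of robots in $X$ are older. Since the clumps alternate, every second robot of $Y$ passes. Call these robots $Y'$ and the rest $Y''$.

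The lock is open again at the end of round 0, and nobody passes $t(g)$ in round 1. Hence $Y''$ passes in round 1. The clumps $Y'$ and $Y''$ alternate in age and have size $m/2$. Together they leave $g$ and $f$ open.

Clump $Y'$ passes $t(f)$ in round 3, and $Y''$ in round 4. Sense $f$ in round 3, using a reporter. The sensing robot is younger than both clumps. It therefore passes in round 3 if $m/2$ is even, and in round 4 otherwise. The program tests the reported bit and lowers it if necessary.

The first step of a scan is a splitting lap with $X=A$ and $Y=B$. It parks $A$ at $P_1$, and $Y',Y''$ at $P_3,P_4$. Each later step takes $X,Y$ from $P_3,P_4$. It returns $A$ to $P_1$, adds $X$ to the clump at $P_2$, and parks the new halves at $P_3,P_4$.

After step $j$, the halves have size $n/2^{j-1}$, so the report is positive exactly when $\nu(n)\ge j$. We continue only after a positive report, which preserves the evenness assumptions. To end the scan, advance the clumps at $P_4$ and $P_3$ to $P_2$. This reassembles $B$. ∎

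**Theorem 5.8.** *Robot reachability is RE-hard for the tripwire–lock.*

*Proof.* Represent each counter by $\nu(x)$ for a register $x$, and add a scratch register $z$. The first step of a scan is a zero test.

A finite program can test whether $\nu(x)=\nu(z)$. It advances both scans in step until one answers no, and checks whether both did. It can likewise test whether $\nu(x)=\nu(z)+1$, by first requiring one positive answer from $x$.

To change the counter, first increment $z$ until $\nu(z)=\nu(x)$. To add one, then increment $x$ until $\nu(x)=\nu(z)+1$. To subtract one from a positive counter, instead increment $x$ until $\nu(z)=\nu(x)+1$. These loops terminate because $\nu$ takes every nonnegative value infinitely often. Lemma 5.2 completes the reduction. ∎

### 5.5 One Spawner

A system has **period $D$** if its spawners act only in rounds $1,D+1,2D+1,\dots$. For an input/output gadget, any entrance of a private copy, with its exits joined, is a one-round delay.

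**Lemma 5.9.** *Let $G$ be a hard input/output gadget. Consider a system of copies of $G$ with $m$ spawners and period $D$, where $D\ge m$ is a power of 2. We can construct an ordinary system of copies of $G$ with one spawner and the same answer to robot reachability.*

*Proof.* We first build an **alternator**. It receives at most one robot per round, in order of age, and sends the robots alternately to two outputs after two rounds. The gadget has a switch, and one of the following cases applies.

- There is a toggle switch. Follow each exit by a delay.
- There is a set switch, say set-0. Start in state 0. Follow exit 0 by another entrance of the same copy that changes 0 to 1, with its exits joined. Follow exit 1 by a delay.
- There is a plain switch and a toggle line. Pass the line and then the switch.
- There is a plain switch and both set lines. Follow exit $s$ by the set-$\bar s$ line.

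In each case a robot finishes its second step before the next robot takes its first, so the outputs alternate.

Feed one spawner into a complete binary tree of alternators with $D$ leaves. The robot born in round $iD+j$, where $1\le j\le D$, leaves by a leaf depending only on $j$. Different values of $j$ give different leaves.

If $j\le m$, add $D-j$ delays and connect this leaf to the destination of the original $j$th spawner. Otherwise discard its robots. Each batch of $m$ robots now enters the original system simultaneously and in the correct order of age, with $D$ rounds between batches. ∎

### 5.6 Toggle Switches

A toggle switch cuts every crowd in half, so it cannot directly hold a crowd in place. We instead simulate a whole tripwire–lock system, replacing each robot by a team.

**Theorem 5.10.** *Robot reachability is RE-hard for family (D), even with one spawner.*

*Proof.* We reduce from Theorem 5.8, first constructing a system with period $D$. Each simulated round becomes a **phase** of $D$ rounds, called steps $1,\dots,D$.

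Replace each spawner by a consecutive list of spawners that produces one **team** per phase. A team contains four **workers** $w_1,w_2,w_3,w_4$, in this order of age, and some helpers described below. Teams move one after another, in the age order of the robots they represent.

Each simulated entrance has a module. At the start of a phase, a team's workers are together at the module for their robot's current entrance. In steps 1 and 2, they pass a binary tree of three private toggle switches. Each team uses each switch an even number of times, so every team finds the same states. Thus the four workers leave by four fixed, distinct exits.

Step 3 accesses the simulated state. Later steps route the workers to their next module, with delays filling out the phase. We give the details for the two gadgets separately.

*Toggle switch with toggle line.* Store the state $s$ of a simulated gadget in one copy $g$. To simulate the tripwire, send $w_1$ through the toggle line of $g$, and send the other workers through delays.

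To simulate an attempt at the lock, send all four workers through the switch of $g$. The state is preserved. Workers $w_1,w_3$ take exit $s$, and $w_2,w_4$ take exit $\bar s$.

Each exit leads to the switch of a private **sorter** copy in state 0. For each sorter, every team has two helpers that loop through its toggle line in every round. One lies between $w_1$ and $w_2$ in age, and the other between $w_3$ and $w_4$. There are three cases.

- If $w_1,w_3$ arrive, the order is worker, helper, worker, helper. Both workers take exit 0.
- If $w_2,w_4$ arrive, the order is helper, worker, helper, worker. Both take exit 1.
- If no workers arrive, the two helpers cancel.

The team always leaves the sorter in state 0. A worker's exits from $g$ and from the sorter together determine $s$. We can therefore route all four workers onward if the simulated lock is open, and back to the same module otherwise.

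*Toggle switch with set-1 line.* Store $s$ in two copies $g,g'$, whose lines are unused. To simulate the tripwire, send $w_3$ through the switch of $g$ and $w_1$ through the switch of $g'$, while the other workers take delays. This toggles both copies.

For an attempt at the lock, send $w_1,w_2$ through the switch of $g$, and $w_3,w_4$ through that of $g'$. This preserves both states.

If we know a worker's index and the exit it took, we can route it correctly. At $g$, index 3 means the tripwire. Index 1 means the lock and took exit $s$, and index 2 means the lock and took exit $\bar s$. At $g'$, indices $1,3,4$ have these respective meanings. It remains to separate the workers at each exit by index.

For each exit, use a sorter made of four copies $F_1,\dots,F_4$. Robots enter the switch of $F_j$ in step $3+j$. For $j<4$, exit 1 leads to the switch of $F_{j+1}$. Exit 0 of $F_j$ is the output for index $j$.

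For this sorter, each team has four **escorts**, with age order
$$e_1,w_1,e_2,w_2,e_3,w_3,e_4,w_4.$$
The escorts reach $F_1$ in step 4 of every phase. They initially pass three delays, and return from exit 1 of $F_4$ through $D-4$ delays.

Each team also has helpers that loop through the set-1 line of $F_j$ in every round. We place one just before each robot in the displayed list, except $w_j$. At $F_j$, every escort and every worker other than $w_j$ therefore finds state 1 and takes exit 1. Worker $w_j$, if present, finds the state 0 left by $e_j$ and takes exit 0. This separates the workers as required.

*Correctness.* In both constructions, the simulated states are accessed only in step 3, one team at a time and in the correct order. By induction, each phase reproduces one round of the given system. Workers are discarded or sent to the target exactly when their robot is, and helpers never reach the target.

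The number $m$ of spawners does not depend on $D$. Choose a power of two $D\ge\max(m,8)$ and apply Lemma 5.9. ∎

*Proof of Theorem 3.2, part 1.* Membership is Lemma 3.1. Hardness follows from Lemma 5.1 and Theorems 5.4, 5.6, 5.8, and 5.10.

Suppose the hard gadget is input/output. For family (D), we already have one spawner. For (B) and (C), take the constructed system, with $m$ spawners, and choose a power of two $D\ge m$. Insert $D-1$ delays on every edge leaving an exit, including the looping edges, and give the spawners period $D$. No robot is ever blocked, so this slows the whole execution by exactly a factor of $D$. Lemma 5.9 then gives one spawner. ∎

## 6 Open Problems

Our classification assumes two states and output-disjointness. Can either assumption be removed? In particular, which reversible deterministic tunnel gadgets with more states are undecidable?

One spawner suffices for hard input/output gadgets, but our other constructions use many. How many are needed for the door or the tripwire–lock? We also allow edges to cross, and leave planar systems open.

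Finally, we do not claim that the EXPTIME bound is tight. It is needed only for sets of several gadgets that include a toggle switch. With a separate self-closing tunnel to isolate one robot, this case contains ARRIVAL [DGK+17], for which a recent preprint gives a polynomial-time algorithm [FK26]. Are all the decidable cases of Theorem 3.2 in P?
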